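# Learning Conditional Probabilities in Bounded-Degree Bayesian Networks by Posterior Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert can rank diagnoses without putting numbers on them. This paper determines how many numbers a Bayesian network still needs once such rankings are available. The networks have binary variables, a known DAG of bounded degree, and probabilities bounded away from 0 and 1.

Suppose the diameter is bounded and the expert's posteriors are correct within a factor $e^{\pm c\varepsilon}$. A polynomial-time algorithm (ALPO) then recovers all conditional probabilities to total Euclidean error $\varepsilon$. It uses comparisons on unconfirmed cases, together with either $O(\log(1/\varepsilon))$ numerical judgments or $O(\varepsilon^{-2}\log(1/\varepsilon))$ confirmed cases. Neither count depends on the number $n$ of nodes, and both are optimal. If the expert can also name the hypothesis at any given rank, the distribution of the evidence can be learned with no numbers and no confirmed cases, in time $n^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$. At arbitrary diameter, $O(\log(n/\varepsilon))$ numerical judgments from a more precise expert suffice to recover the network.

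## 1 Introduction

A Bayesian network represents a distribution by a directed acyclic graph (DAG) and a table of forward conditional probabilities (FCPs) at each node [Pearl 88]. Experts can usually draw the DAG. The tables are harder to obtain, and their number grows with the network.

Spiegelhalter *et al.* [1989] refine the tables from cases whose diagnoses are certain. Xiang, Beddoes and Poole [1990] pointed out that such cases are scarce. Their algorithm, ALPP, uses an expert's posterior probabilities (PPs) instead. They also observed that the ordering of the hypotheses often matters more than the values of the PPs, and they evaluated their system by that ordering. The input to ALPP is nevertheless numerical, with one PP distribution for every case.

This leaves a basic question. If the expert supplies the ordering, how many numbers must still be supplied?

Qualitative statements have long served as constraints in elicitation [Druzdzel and van der Gaag 95], and more recently in learning the DAG [Bonilla *et al.* 26]. On sufficiently rich domains, an ordering determines an additive scale up to origin and unit [Luce and Tukey 64]. Comparisons also help in learning halfspaces [Kane *et al.* 17] and continuous parametric distributions [Jourdan *et al.* 25].

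The closest earlier result is that of Xu *et al.* [2020], who show that comparisons can make the number of labels in regression independent of dimension. Their linear method uses continuous covariates, for which comparisons fix the direction of the weight vector. Their nonparametric bound grows with the range of the function. Neither answers our question. Diagnoses are discrete, so even the complete ordering leaves the direction undetermined. Moreover, the log-posterior has a range that grows with the network, and it must be recovered to a fixed additive accuracy.

This paper presents an Algorithm for Learning by Posterior Ordering (ALPO). Under the assumptions in the abstract, comparisons confine the log-posterior to within $O(\delta)$ of a computable subspace of dimension $O(\log(1/\delta))$, whatever the size of the network. The probabilities need not be generic, the network need not be identifiable from its symptoms, and inference need not be tractable. For diameter 1, $N$ hypothesis nodes and $N\geq C\log(1/\varepsilon)$, the worst-case requirements are as follows.

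| Numerical source | Without ordinal information | With comparisons |
|---|---|---|
| numerical judgments | $\Omega(N)$ | $\Theta(\log(1/\varepsilon))$ |
| confirmed cases | $\Omega(N/\varepsilon^2)$ | $\Theta(\log(1/\varepsilon)/\varepsilon^2)$ |

Section 2 describes the setting and section 3 the algorithm. Section 4 proves convergence, and section 5 proves the lower bounds.

## 2 Learning from Posterior Orderings

Following [Xiang *et al.* 90], we distinguish the real world $P_r$, the expert $p_e$, and the system $P_s$.

The real world is a network on a known DAG with $n$ nodes taking values $\pm1$. Each node has at most $\Delta$ neighbors. Every table entry, including each prior, lies in $[\rho,1-\rho]$, where $0<\rho\le1/4$. There are $N$ hypothesis nodes, and the others are evidence nodes. A *hypothesis* $h$ assigns values to all hypothesis nodes, and $v$ assigns values to all evidence nodes. The *diameter* is the length of the longest directed path.

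The expert need not be a network. We assume only that, for all $h$ and $v$,

$$|\log p_e(h|v)-\log p_r(h|v)|\le\tau .$$

The expert is *perfect* if $\tau=0$. The system has five possible sources of information.

- An *unconfirmed case* is an independent draw of $v$ from $P_r$.
- A *confirmed case* is an independent draw of $(h,v)$ from $P_r$.
- A *comparison* asks whether $p_e(h|v)$ is less than, equal to, or greater than $p_e(h'|v)$.
- A *numerical judgment* is the value of $p_e(h|v)/p_e(h'|v)$.
- A *rank question* asks for the $k$th most probable hypothesis, with ties listed in a fixed order. Among our algorithms, only that of Theorem 3 uses these.

The expert is asked only about cases that have occurred.

The error $|P_s-P_r|$ is the Euclidean norm of the differences of all table entries, with no averaging. For networks with entries at least $\rho/2$, every parent assignment has probability at least $(\rho/2)^\Delta$. The chain rule therefore gives

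$$c|P-P'|^2\le \mathrm{KL}(P\|P')\le C|P-P'|^2. \tag{1}$$

Thus error $\varepsilon$ implies total variation distance $O(\varepsilon)$ between the joint distributions. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\Delta$, $\rho$, and the bound on the diameter when one is assumed.

The ordering alone cannot determine $P_r$. Take independent diseases with log-odds near $1/3,1/9,1/27,\ldots$, and uninformative symptoms. The ordering is lexicographic, and remains so when each log-odds changes by a tenth of its value. About $\log(1/\varepsilon)$ parameters can then move by more than $\varepsilon$ unnoticed. We will show that this is the worst case, up to a constant factor.

## 3 The Algorithm for Learning by Posterior Ordering (ALPO)

A *family* consists of a node and its parents. We use the following notation.

- $\phi(h,v)$: the vector of products $\phi_A$ of the variables in $A$, over the subsets $A$ of families that contain a hypothesis node;
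- $\psi(v)$: the corresponding vector over the remaining subsets of families, including the empty set;
- $\theta,\omega$: the coefficients in $\log P_r(h,v)=\langle\theta,\phi(h,v)\rangle+\langle\omega,\psi(v)\rangle$;
- $F_\xi=\langle\xi,\phi\rangle$, so that $p_r(h|v)\propto e^{F_\theta(h,v)}$;
- $\partial_iF$: the coefficient of $h_i$ in a multilinear function $F$;
- $\delta\in(0,1/2]$: the working accuracy.

Each set $A$ has at most $C$ nodes, each node lies in at most $C$ sets, and $|\theta_A|\le C$. Hence $\phi$ has at most $Cn$ entries and $|\theta|\le C\sqrt n$.

**Stage 1: comparisons.** Hypotheses that are close in the ordering should have nearly equal PPs. Each such pair gives an approximate linear equation for $\theta$.

Small constants $\gamma$ and $c_0$ will be fixed in section 4. For each power of two $m$ with $1/\gamma\le m\le C\sqrt n/\delta^2$, take $Cn^2$ fresh unconfirmed cases. For each case $v$, do the following.

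1. Draw $mb-1$ independent uniform hypotheses, where $b=\lceil C\log(n/\delta)\rceil$. Sort them by comparisons, breaking ties with independent uniform tags.
2. Use the hypotheses in positions $b,2b,\ldots,(m-1)b$ as *dividers*. They cut the rest into $m$ blocks. The first and last $\lceil\gamma m\rceil$ blocks are *outer*, and the others are *inner*.
3. Choose a block uniformly. If it is outer, put $a=0$. Otherwise choose two distinct members $h,h'$ at random, and put $a=\phi(h,v)-\phi(h',v)$.

Let $\Sigma_m$ be the average of $aa^\top$ over the cases. Let $W_m$ be spanned by its eigenvectors with eigenvalue below $c_0/4$. Return $W=W_m$ for the largest $m$ with $\dim W_m\le D$, where $D=\lceil C\log(1/\delta)\rceil$. If there is no such $m$, return $\{0\}$.

This is a form of sliced inverse regression [Li 91]. The linearity condition usually assumed for that method fails here, and Lemma 2 takes its place.

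**Stage 2: numbers.** Compute $\hat\theta\in W$ in one of two ways.

(a) Take $CD$ fresh cases, each with two independent uniform hypotheses $h,h'$. Ask for a numerical judgment on each pair. Fit the logarithms of the answers by $F_\xi(h,v)-F_\xi(h',v)$, using least squares over $\xi\in W$.

(b) Take $CD/\delta^2$ confirmed cases. Let $\mathcal L(\xi)$ be the average over them of

$$\sum_i\big(\log\cosh\partial_iF_\xi-h_i\,\partial_iF_\xi\big).$$

Minimize $\mathcal L$ over the $\xi\in W$ with $\max_A|\xi_A|\le C$. This is pseudo-likelihood [Besag 75] on a subspace, as used for Ising models by Dagan *et al.* [2021].

**Stage 3: recovering the FCPs.** A *log-table* $\lambda$ assigns a number $\lambda_u(y|\pi)$ to each node $u$, value $y$ and parent assignment $\pi$. As a function of $(h,v)$,

$$\sum_u\lambda_u=\langle\theta(\lambda),\phi\rangle+\langle\omega(\lambda),\psi\rangle,$$

where $\theta(\lambda)$ and $\omega(\lambda)$ are linear in $\lambda$.

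Let $\hat\nu$ be the average of $\psi(v)$ over $Cn^2/\delta^4$ unconfirmed cases, and let $r=C\delta$. Given a guess $g$ for $E_r\phi$, maximize $\langle\theta(\lambda),g\rangle+\langle\omega(\lambda),\hat\nu\rangle$ subject to

$$|\theta(\lambda)-\hat\theta|\le2r,\qquad \lambda_u(y|\pi)\ge\log(\rho/2),\qquad \sum_y e^{\lambda_u(y|\pi)}\le1 .$$

Form $P_s$ from the numbers $e^\lambda$ by dividing the missing mass of each row equally between its two entries.

Start with $g=0$. If no bound on the diameter is assumed, stop after this round. Otherwise replace $g$ by $E_s\phi$ and repeat, for $\lceil\log(n/\delta)\rceil$ further rounds. At bounded diameter, each entry of $E_s\phi$ involves only $C$ tables.

All the optimizations are convex, and additive accuracy $\delta^2$ suffices. ALPO therefore runs in time polynomial in $n/\delta$. It never computes a posterior marginal.

## 4 Convergence of the algorithm

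**Theorem 1** *For a network of any diameter, suppose $\tau\le\delta\le1/2$. With probability at least $0.97$, Stage 1 returns a subspace with*

$$\dim W\le C\log(1/\delta),\qquad \operatorname{dist}(\theta,W)\le C\delta .$$

The proof needs two lemmas. Write $\sigma_v^2$ for the variance of $F_\theta(h,v)$ when $v$ is fixed and $h$ is uniform.

**Lemma 1** *The following hold for every $\xi$.*

*(a) $\sum_i\max(\partial_iF_\xi)^2\le C|\xi|^2$. For fixed $v$ and uniform $h$, $EF_\xi=0$ and $Ee^{F_\xi}\le e^{C|\xi|^2}$.*

*(b) For $v\sim P_r$ and independent uniform $h$, $EF_\xi^2\ge c|\xi|^2$. For $(h,v)\sim P_r$, $E\sum_i(\partial_iF_\xi)^2\ge c|\xi|^2$.*

*(c) $\sigma_v\le C|\theta|$ for all $v$, and $E_r(1+\sigma_v)^{-1}\le C/(1+|\theta|)$.*

Proof:

(a) Cauchy–Schwarz gives $(\partial_iF_\xi)^2\le C\sum_{A\ni i}\xi_A^2$. Each $\phi_A$ has mean zero because it contains a hypothesis variable. The exponential bound is the bounded differences inequality.

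(b) Generate a case from independent uniform numbers $U_u$, giving node $u$ the value $+1$ when $U_u$ is below the relevant table entry. Then $U_u<\rho$ forces $+1$, and $U_u>1-\rho$ forces $-1$. So any assignment to $k$ nodes is forced by an event of probability $\rho^k$ that involves only their own $U_u$.

By Parseval's identity, a multilinear polynomial has an assignment at which its square is at least the sum of its squared coefficients. Write $F_\xi=\sum_S f_S(v)\prod_{i\in S}h_i$, so that $EF_\xi^2=\sum_SEf_S^2$ for uniform $h$. Each $f_S$ and each $\partial_iF_\xi$ involves at most $C$ nodes. Applying these two observations to each of them proves (b).

(c) The first claim follows from (a). For the second we may assume $|\theta|\ge1$. Take $\xi=\theta$. Let $t_S\le C$ be the sum of the squared coefficients of $f_S$, and let $E_S$ be an event as above that forces $f_S^2\ge t_S$. Then $\sigma_v^2\ge T=\sum_St_S1_{E_S}$ and $ET\ge c|\theta|^2$.

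Each $E_S$ is independent of all but $C$ of the others, so $\operatorname{Var}T\le C|\theta|^2$. By Chebyshev's inequality, $\sigma_v\ge c|\theta|$ except with probability $C/|\theta|^2$. □

We also use the Berry–Esseen theorem for local dependence [Chen and Shao 04]. Suppose centered variables $X_j$ have a dependency graph of bounded degree, and their sum has variance $\sigma^2>0$. Then the distribution function of the sum differs from that of $N(0,\sigma^2)$ by at most $C\sum_jE|X_j|^3/\sigma^3$, where $C$ depends only on the degree.

Fix $v$, take $h$ uniform, and write $F=F_\theta(\cdot,v)$ and $\sigma=\sigma_v$. Since $\sum_S|f_S|^3\le C\sigma^2$, the Berry–Esseen error is at most $C/\sigma$. This has two consequences.

- **(N1)** $F$ falls in any given interval of length 5 with probability at most $C/(1+\sigma)$.
- **(N2)** For each $K$ there is a constant $L$ such that $F$ falls in any open subinterval of $[-K\sigma,K\sigma]$ of length $L$ with probability at least $1/\sigma$.

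The expert orders hypotheses by a function $\tilde F$ with $|\tilde F-F|\le\tau\le1$. The *key* of a hypothesis is the pair consisting of $\tilde F(h)$ and its tag, ordered lexicographically. Call a partition of the keys into $m$ consecutive cells *balanced* if each cell has probability in $[1/(2m),2/m]$.

The cell of $h$ carries about $\log m$ nats, which grows with the network. The next lemma shows that the part $\log(1+\sigma)$ of this information contributes only a constant to the conditional means.

**Lemma 2** *Fix $v$ and a balanced partition. Let $Y$ be the cell of a uniform hypothesis. Then*

$$E\big|E[\phi\mid Y]\big|^2\le C\log\Big(2+\frac m{1+\sigma}\Big).$$

Proof:

Put $X=\lfloor F\rfloor$. Below, $H$ is entropy, $I$ is mutual information, and $h_{-B}$ is $h$ restricted to the nodes outside $B$.

(1) Two entropy bounds.

Since $E|X|\le1+\sigma$, comparison with a two-sided geometric distribution gives $H(X)\le\log(1+\sigma)+C$.

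If $X=x$, then $\tilde F\in[x-1,x+2)$. By (N1), this interval of keys has probability at most $C/(1+\sigma)$. All but two of the cells that meet it are contained in it. Hence

$$H(Y|X)\le\log\big(2+Cm/(1+\sigma)\big).$$

(2) Two sets of nodes.

We find sets $B_1,B_2$ of hypothesis nodes such that no $A$ meets both, and $I(h_{-B_l};X)\le C$ for $l=1,2$. If $\sigma$ is below a large constant, take both sets empty and use the bound on $H(X)$.

Otherwise put $w_i=\partial_iF$. Then $|w_i|\le C$ and $\sum_iEw_i^2\ge\sigma^2$. Let the neighborhood of $i$ be the union of the sets $A$ containing it. Color the hypothesis nodes with $C$ colors so that nodes of one color have disjoint neighborhoods. Some color class has $\sum Ew_i^2\ge c\sigma^2$. Its terms are bounded and $\sigma$ is large, so it splits into $B_1$ and $B_2$, each carrying at least a third of this sum. No $A$ contains two nodes of the class.

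Let $B$ be either set. Given $h_{-B}$, the $w_i$ with $i\in B$ are fixed, and $F$ is a constant plus $\sum_{i\in B}w_ih_i$. Its conditional variance $\sum_{i\in B}w_i^2$ is a sum of independent bounded nonnegative variables, with mean at least $c\sigma^2$. It is therefore at least half its mean, except with probability $C/\sigma^2$.

When this happens, Berry–Esseen shows that each value of $X$ has conditional probability at most $C/\sigma$. Thus

$$H(X|h_{-B})\ge(1-C/\sigma^2)\log(\sigma/C)\ge\log\sigma-C .$$

Subtracting this from $H(X)$ gives $I(h_{-B};X)\le C$.

(3) From information to means.

This step follows the entropic proof of Chang's inequality [Impagliazzo *et al.* 14]. Let $Q_y$ be the law of $h_{-B}$ given $Y=y$. Put $\xi_A=E[\phi_A|Y=y]$ if $A$ avoids $B$, and $\xi_A=0$ otherwise. By Lemma 1(a) and the variational formula for relative entropy,

$$t|\xi|^2=E_{Q_y}F_{t\xi}\le \mathrm{KL}(Q_y\|\mathrm{uniform})+Ct^2|\xi|^2 .$$

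Choose $t=1/(2C)$ and average over $y$. This gives

$$\sum_{A\cap B=\emptyset}E\big(E[\phi_A|Y]\big)^2\le C\,I(h_{-B};Y)\le C\big(I(h_{-B};X)+H(Y|X)\big).$$

Every $A$ avoids $B_1$ or $B_2$. Adding the two bounds proves the lemma. □

Proof of Theorem 1:

The dividers of a case partition the keys into $m$ cells. The probability of each cell is a sum of $b$ spacings of $mb-1$ uniform points. It leaves $[1/(2m),2/m]$ with probability at most $2e^{-cb}$. So all partitions used are balanced with probability at least $0.99$.

Condition on this event. It imposes a separate condition on each case, whose probability does not depend on $v$. The cases therefore remain independent, with $v\sim P_r$. Given $v$ and the dividers, the two chosen members of a block are independent draws from its cell.

Let $m_*$ be the least power of two above $C(1+|\theta|)/\delta^2$. Choose the constant so that $m_*\ge1/\gamma$ and $m_*>2\sigma_v$ for all $v$. Stage 1 examines this value.

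(1) The dimension at $m_*$.

Let $|\xi|=1$. Each cell has probability at most $2/m_*$. Given $v$ and the dividers, it follows that

$$E\langle a,\xi\rangle^2=\frac2{m_*}\sum_{y\ \mathrm{inner}}\operatorname{Var}(F_\xi|Y=y)\ \ge\ EF_\xi^2-E[F_\xi^2;\,Y\text{ outer}]-E\big(E[F_\xi|Y]\big)^2 .$$

The outer cells have probability at most $8\gamma$, and $EF_\xi^4\le C$ by Lemma 1(a). So the middle term is at most $C\sqrt\gamma$. Average over $v$ and the dividers, use Lemma 1(b), and fix $\gamma$ small. For a constant $c_0>0$ we obtain

$$E\,aa^\top\succeq c_0I-\Gamma ,$$

where $\Gamma$ is the mean of $E[\phi|Y]E[\phi|Y]^\top$. Lemma 2, Jensen's inequality and Lemma 1(c) give

$$\operatorname{tr}\Gamma\le C\log\Big(2+\frac{Cm_*}{1+|\theta|}\Big)\le C\log(1/\delta).$$

Hence $E\,aa^\top$ has at most $2\operatorname{tr}\Gamma/c_0\le D$ eigenvalues below $c_0/2$.

We have $|a|^2\le Cn$. With $Cn^2$ cases, a second moment bound puts $\Sigma_{m_*}$ within $c_0/4$ of its mean in Frobenius norm, with probability at least $0.99$. Then $\dim W_{m_*}\le D$, so Stage 1 selects some $m\ge m_*$.

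(2) The distance for all $m\ge m_*$.

Put $K=2/\sqrt\gamma$. The outer cells at either end have probability at least $\gamma/2$, while $P(|F|>K\sigma)\le\gamma/4$. So $|\tilde F|\le K\sigma+1$ on the inner cells. Let $\ell_y$ be the difference between the largest and smallest values of $\tilde F$ in cell $y$. The sum of $\ell_y$ over inner cells is at most $2K\sigma+2$.

Moreover, $\ell_y\le L+2$ for each inner cell. Otherwise let $\alpha<\beta$ be its extreme values. Every hypothesis with $F\in(\alpha+1,\beta-1)$ belongs to the cell. By (N2), the cell would have probability at least $1/\sigma>2/m$, which is impossible.

Let $\ell$ be $\ell_y$ for the chosen block, or zero if that block is outer. The last two bounds give $E\ell^2\le C(1+|\theta|)/m$. Summed over the powers of two $m\ge m_*$, this is at most $C\delta^2$. By Markov's inequality, with probability at least $0.99$, the sample average of $\ell^2$ is at most $C\delta^2$ for all these $m$ at once.

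Since $|\langle a,\theta\rangle|\le\ell+2\tau$, we conclude that

$$\tfrac{c_0}4\operatorname{dist}(\theta,W_m)^2\le\theta^\top\Sigma_m\theta\le C\delta^2 .$$

□

After Stage 1, only $D$ coordinates remain to be measured. The next theorem shows that measuring them determines every table.

**Theorem 2** *Let $0<\varepsilon\le1/2$. Put $\delta=c\varepsilon$ if the diameter is bounded, and $\delta=c\varepsilon^2/\sqrt n$ otherwise. Suppose $\tau\le\delta$. Then ALPO runs in time polynomial in $n/\varepsilon$, and $|P_s-P_r|\le\varepsilon$ with probability at least $0.9$. Besides unconfirmed cases and comparisons, it uses*

- *at bounded diameter, either $C\log(1/\varepsilon)$ numerical judgments or $C\varepsilon^{-2}\log(1/\varepsilon)$ confirmed cases;*
- *at arbitrary diameter, $C\log(n/\varepsilon)$ numerical judgments.*

Proof:

Assume the conclusion of Theorem 1, and let $\theta_W$ be the projection of $\theta$ on $W$. We first show that either form of Stage 2 gives $|\hat\theta-\theta|\le r=C\delta$ with probability at least $0.98$.

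(1) Numerical judgments.

Let $z=\phi(h,v)-\phi(h',v)$. By Lemma 1, each $\langle z,\xi\rangle$ has sub-Gaussian norm at most $C|\xi|$ and second moment at least $c|\xi|^2$. For such vectors in dimension at most $D$, the empirical covariance of $k$ samples has expected operator norm error at most $C(\sqrt{D/k}+D/k)$ [Vershynin 18, Theorem 4.7.1]. So, with probability at least $0.99$, the sample average of $\langle z,\xi\rangle^2$ is at least $c|\xi|^2$ for all $\xi\in W$.

The logarithm of each answer is within $2\tau$ of $\langle z,\theta\rangle$. By Markov's inequality, the mean squared residual of $\theta_W$ is at most $C\delta^2$ with probability at least $0.99$. The same bound then holds for $\hat\theta$. The triangle inequality gives $|\hat\theta-\theta_W|\le C\delta$.

(2) Confirmed cases.

Let $W'$ be spanned by $W$ and $\theta$, and let $k$ be the number of cases. By Lemma 1, the quadratic form $\sum_i(\partial_iF_\xi)^2$ of one case is at most $C|\xi|^2$, and its mean is at least $c|\xi|^2$. Its squared Frobenius norm on $W'$ is thus at most $CD$. Since $k\ge CD$, its sample average is at least $c|\xi|^2$ on $W'$ with probability at least $0.99$.

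On the box of Stage 2(b), which contains $\theta$ and $\theta_W$, all $\partial_iF_\xi$ are bounded. So the Hessian of $\mathcal L$ along $W'$ lies between $cI$ and $CI$ there.

One case contributes $\sum_iZ_i$ to the derivative at $\theta$ in direction $\xi$, where

$$Z_i=(\tanh\partial_iF_\theta-h_i)\,\partial_iF_\xi .$$

Given all variables except $h_i$, the mean of $Z_i$ is zero. Hence $EZ_iZ_j=0$ unless $i$ and $j$ share a family, and $E(\sum_iZ_i)^2\le C|\xi|^2$. The gradient of $\mathcal L$ at $\theta$, projected on $W'$, therefore has mean squared norm at most $CD/k$. Its norm is at most $\delta$ with probability at least $0.99$. Comparing $\hat\theta$ with $\theta_W$ now gives

$$c|\hat\theta-\theta|^2-\delta|\hat\theta-\theta|\le\mathcal L(\hat\theta)-\mathcal L(\theta)\le C\delta^2 ,$$

so $|\hat\theta-\theta|\le C\delta$.

(3) The tables.

Put $\mu=E_r\phi$ and $\nu=E_r\psi$. With probability at least $0.99$, $\|\hat\nu-\nu\|_1\le\delta^2$. The true log-table is feasible in Stage 3, and the solution $\lambda$ satisfies $\log P_s\ge\sum_u\lambda_u$. Therefore

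$$\begin{aligned}\mathrm{KL}(P_r\|P_s)&\le\langle\theta-\theta(\lambda),\mu\rangle+\langle\omega-\omega(\lambda),\nu\rangle\\&\le\langle\theta-\theta(\lambda),\mu-g\rangle+\langle\omega-\omega(\lambda),\nu-\hat\nu\rangle+\delta^2\\&\le3r|\mu-g|+C\delta^2 .\end{aligned}$$

The second line uses the optimality of $\lambda$. For the third, all entries of $\omega-\omega(\lambda)$ are bounded, except possibly that of the empty set, where $\hat\nu$ is exact. By inequality (1),

$$|P_s-P_r|^2\le C\delta\big(|\mu-g|+\delta\big). \tag{2}$$

For $g=0$ the right side is at most $C\delta\sqrt n$. This proves the claim for arbitrary diameter.

At bounded diameter, each entry of $E_s\phi$ is a Lipschitz function of at most $C$ tables, and each table affects at most $C$ entries. So $|E_s\phi-\mu|\le C|P_s-P_r|$. Put $x_t=1+|\mu-g|/\delta$ in round $t$. Then (2) gives $x_{t+1}\le C\sqrt{x_t}$, and hence $x_t\le C^2x_0^{2^{-t}}$. Since $x_0\le C\sqrt n/\delta$, the last round has $x_t\le C$. By (2), $|P_s-P_r|\le C\delta$. □

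If the expert answers rank questions, the system can try all values of the missing coordinates and choose among them by likelihood. The example of section 2 shows that the true tables cannot be identified this way. The distribution of the evidence can still be learned.

**Theorem 3** *Take $\varepsilon$, $\delta$ and $\tau$ as in Theorem 2. Using only unconfirmed cases, comparisons and rank questions, one can find a network on the given DAG whose evidence distribution is within total variation distance $\varepsilon$ of the real one. The success probability is at least $0.9$, and the time is at most $n^C(1/\delta)^{C\log(1/\delta)}$.*

Proof:

It suffices to reach distance $C\varepsilon$, since the constant in $\delta$ can be reduced.

(1) A list of networks.

Run Stage 1 at accuracies $1/2$ and $\delta$, obtaining $W^{(1)}$ and $W^{(2)}$. The first has constant dimension, so its ball of radius $C\sqrt n$ has a 1-net of size $Cn^C$. Some net point is within $C$ of $\theta$.

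Project each net point on $W^{(2)}$, and take a $\delta$-net of the ball of radius $C$ around it in $W^{(2)}$. This gives at most $n^C(1/\delta)^{C\log(1/\delta)}$ vectors, one of which is within $C\delta$ of $\theta$. Apply Stage 3 to each, discarding those for which it fails. With probability at least $0.93$, the resulting list $\mathcal P$ contains a network $P_\circ$ with $|P_\circ-P_r|\le\varepsilon$.

(2) Likelihoods from ranks.

Given $v$, choose $l$ uniformly from $\{0,\ldots,N\}$, and ask for a uniformly random rank in $\{1,\ldots,2^l\}$. Let $q(h|v)$ be the law of the answer. It can be computed from the rank.

The hypothesis of rank $k$ has $q(h|v)\ge1/(2k(N+1))$. It also has $p_e(h|v)\le1/k$, a bound familiar from source coding [Wyner 72]. Thus

$$p_r(h|v)\le6(N+1)\,q(h|v).$$

Draw $h^1,\ldots,h^J$ from $q$, where $J=\lceil n^2/\varepsilon^2\rceil$. For $P\in\mathcal P$ with evidence distribution $p$, form the importance-weighted estimate [Burda *et al.* 16]

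$$\hat p(v)=\frac1J\sum_j\frac{P(h^j,v)}{q(h^j|v)} .$$

Its mean given $v$ is $p(v)$.

We claim that $E\log(p_r/\hat p_\circ)\le C\varepsilon^2$. Let $\Lambda=P_\circ/P_r$. Summing out the nodes in reverse topological order gives $E_r\Lambda^{\pm4}\le\exp(C|P_\circ-P_r|^2)\le C$. For $Z=\hat p_\circ/p_\circ$, Cauchy–Schwarz and Jensen's inequality give

$$E(Z-1)^2\le\frac{6(N+1)}J\,E_r\frac{\Lambda^2}{E_r[\Lambda|v]^2}\le\frac{Cn}J .$$

Also $Z\ge(\rho/2)^n$, so $Z-1-\log Z\le Cn(Z-1)^2$. Hence $E[-\log Z]\le C\varepsilon^2$. Adding $\mathrm{KL}(p_r\|p_\circ)\le C\varepsilon^2$ proves the claim.

(3) Selection.

Take $R=\lceil\log(100|\mathcal P|)/\varepsilon^2\rceil$ fresh cases, and return the network that maximizes $\sum\log\hat p(v)$. It also maximizes $T(P)=\sum\log(\hat p(v)/p_r(v))$.

Put $d(P)=1-\sum_v\sqrt{p(v)p_r(v)}$. Jensen's inequality gives $Ee^{T(P)/2}\le e^{-Rd(P)}$. So, with probability at least $0.99$,

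$$T(P)/2\le-Rd(P)+\log(100|\mathcal P|)\quad\text{for all }P\in\mathcal P .$$

Since $Ee^{T(P_\circ)}=1$, the positive part of $T(P_\circ)$ has mean at most 1. By the claim, its negative part has mean at most $CR\varepsilon^2$. So $T(P_\circ)\ge-CR\varepsilon^2$ with probability at least $0.99$.

The selected network therefore has $d(P)\le C\varepsilon^2$. Its total variation distance is at most $\sqrt{2d(P)}\le C\varepsilon$. □

## 5 Optimality results

Both counts at bounded diameter are necessary, even with a perfect expert and unlimited computation.

**Theorem 4** *Let $K=\lfloor\log_3(1/(400\varepsilon))\rfloor\ge1$. Fix any DAG of diameter 1 whose $N\ge K$ parent nodes are the hypothesis nodes. Suppose a learner achieves $|P_s-P_r|\le\varepsilon$ with probability at least $0.9$, for every network on this DAG with entries in $[\rho,1-\rho]$. Allow it a perfect expert and any number of unconfirmed cases, comparisons and rank questions.*

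*(a) If it uses no confirmed cases, it needs more than $K/2$ numerical judgments in the worst case.*

*(b) If it uses no numerical judgments, it needs more than $K/(400\varepsilon^2)$ confirmed cases in the worst case.*

*Without comparisons and rank questions, both bounds hold with $N$ in place of $K$.*

Proof:

Give node $i\le K$ the prior proportional to $e^{w_ih_i}$, and set all other table entries to $1/2$. Put $w_i^0=3^{-i}$, and consider $|w-w^0|\le100\varepsilon\le3^{-K}/4$.

The priors lie in $[1/4,3/4]$, and $w_i>\sum_{j>i}w_j$ for each $i$. So neither the ordering nor the evidence distribution depends on $w$. Clipping the estimated priors to $[1/4,3/4]$ and inverting turns a successful output into an estimate with $|\hat w-w|\le3\varepsilon$. Put $\eta=10\varepsilon/\sqrt K$.

(a) Draw $w$ from $N(w^0,\eta^2I)$. Answer ordinal questions by the fixed ordering, and numerical questions according to $w$. By Markov's inequality, $w$ lies in the permitted ball with probability at least $0.99$, and the run is then a legitimate one.

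Each numerical judgment reveals one linear function of $w$. After at most $K/2$ of them, even chosen adaptively, $w$ is conditionally Gaussian with variance $\eta^2$ in $k\ge K/2$ orthogonal directions. A ball has the greatest Gaussian probability when centered at the mean. So the probability that $|\hat w-w|\le3\varepsilon$ is at most

$$P(\chi_k^2\le0.18k)\le(0.18e^{0.82})^{k/2}<0.65 .$$

A successful learner would make it at least $0.99\times0.9$, a contradiction.

(b) Take $w_i=w_i^0\pm\eta$ with independent fair signs. Changing one sign changes the law of a confirmed case by relative entropy at most $2\eta^2$. With at most $1/(4\eta^2)=K/(400\varepsilon^2)$ cases, Pinsker's inequality bounds the total variation distance by $1/2$.

Each sign is thus guessed wrongly with probability at least $1/4$. It follows that at least $K/8$ signs of $\hat w-w^0$ are wrong with probability at least $1/7$. In that event $|\hat w-w|\ge\eta\sqrt{K/8}>3\varepsilon$, again a contradiction.

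Without ordinal questions the ordering need not be preserved. The same arguments then apply with $K=N$ and $w^0=0$. □

## 6 Remarks

ALPO learns the FCPs of a bounded-degree network mainly from the order in which an expert places the hypotheses. The analysis supports the following conclusions.

- At bounded diameter, the numerical burden on the expert is independent of the size of the network. The same is true of the number of confirmed diagnoses, if those are used instead.
- Lexicographic orderings are the worst case up to constants. Ties and interactions between diseases do not increase the order of the number of missing parameters.
- The comparisons are polynomially many, and they concern random complete hypotheses. The expert must also be accurate on all hypotheses. The results measure the information in an ordering, and they do not yet give a practical interview procedure.
- The constants have not been optimized and grow rapidly with the degree. Unknown DAGs and unbounded degrees are not treated.
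- It remains open whether the $\log n$ term is needed at arbitrary diameter, and whether the time in Theorem 3 can be made polynomial in $1/\varepsilon$.
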